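# A CONVERSE TO THE PERCENTILE METHOD UNDER JACKKNIFE CONDITIONS, WITH APPLICATIONS TO RANDOMLY TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when Efron's percentile interval is asymptotically exact in both tails, under two conditions: no single observation affects the bootstrap p-value, and the jackknife and the infinitesimal jackknife of this p-value agree. No limit law, rate of convergence or differentiability is assumed. We prove that the two tail errors cannot both exceed their nominal value in the limit. If both attain it at one level, they attain it at every level, and the sign of the resampled error is asymptotically that of a linear statistic. Exactness along all local alternatives is equivalent to the existence of an asymptotic normalizing transformation, so Efron's sufficient condition is also necessary. The two conditions hold under every distribution for monotone statistics that discard a growing number of extremes at both ends, and under every continuous distribution for the box-plot trimmed mean.

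**Keywords:** trimmed means; bootstrap; percentile interval; Gaussian isoperimetry

**2010 MR Subject Classification:** 62G09; 62G15; 60F05

## 1 Introduction

A randomly trimmed mean averages the observations lying between two levels $a_n\le b_n$ computed from the sample. The levels may be order statistics, the fences of the box plot, or the median plus or minus a multiple of the MAD (Hampel [3]). Chen and Giné [1] prove the central limit theorem and its bootstrap version for such means when the levels are asymptotically linear and the density is suitably continuous. Their limiting variance involves that density. Luo, Ma, Ma and Zhou [2] look for confidence intervals free of it. They obtain a studentized limit theorem when the levels converge faster than $n^{-1/2}$, which the usual rules do not.

The percentile interval needs neither a density estimate nor a standard error, and it can work where no normal limit exists. For the median it is asymptotically exact under every continuous distribution, even when the bootstrap distribution is inconsistent. Efron [4] justified the method by assuming that some monotone transformation, which need not be known, makes the estimator normal with constant variance. This raises the question whether the method can be exact for any other reason.

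The known converse theorems concern consistency of the bootstrap distribution, so they do not answer this question. See Giné and Zinn [5] for the mean, Mammen [6] for linear statistics, Fang and Santos [7] for directionally differentiable functionals, and Austern and Syrgkanis [8] for statistics with smooth approximations. Cavaliere and Georgiev [9] give sufficient conditions for valid inference without consistency. Efron and Tibshirani [10] relate the error of a bootstrap p-value to the curvature of a smooth boundary in a normal model.

We answer the question under two jackknife conditions, (J.1) and (J.2) below.

- The two limiting tail errors obey a sharp inequality and cannot both exceed the nominal value (Theorem 1).
- If neither tail is conservative at one level, the sign of the resampled error is asymptotically linear, and the interval is exact at all levels (Theorem 2).
- Exactness along all local alternatives holds if and only if Efron's transformation exists asymptotically (Theorem 3).

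We verify both conditions for trimmed statistics with no density at the trimming levels (Theorem 4). All results are first-order asymptotic, and exactness always refers to each tail separately.

In a Gaussian shift model, the inequality follows from Gaussian isoperimetry and the gradient bound of Bakry and Ledoux [11]. Equality and stability in Gaussian space are treated by Carlen and Kerce [14], Mossel and Neeman [15] and Eldan [16]. We assume no Gaussian model, so we prove what is needed directly for symmetric functions of independent observations. Lemma 4 adapts the martingale proof by Barthe and Maurey [13] of Bobkov's inequality [12], and obtains stability by comparing two Hilbert norms. Lemma 2 is a bootstrap form of the level-one bound in [17].

Section 2 gives the definitions and the results we quote. Section 3 proves the general theorems, Section 4 applies them to trimmed means, and Section 5 works out an example.

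## 2 Definitions and Existing Results

Let $X_1,\dots,X_n$ be independent with law $P$ on a space with a countably generated $\sigma$-field. Let $T_n$ be a real symmetric statistic and $\theta$ a real target. Unless stated otherwise, $P$ and $\theta$ may depend on $n$, and $n$ may run through a subsequence.

The *draws* $R_1,\dots,R_n$ are independent, uniform on $\{1,\dots,n\}$ and independent of the sample. A star marks a quantity computed from $X_j^*=X_{R_j}$. Put
$$N_i=\#\{j:R_j=i\},\qquad \xi_i=\mathbf 1\{N_i=0\},\qquad q=(1-1/n)^n .$$
The symbols $\Pr^*$, $E^*$ are conditional on the sample, while $\Pr$, $E$, $o_p$ refer to the joint law.

For $0<\alpha<1/2$, the percentile interval has endpoints
$$L_n=\min\{x:\Pr{}^*(T_n^*\le x)\ge\alpha\},\qquad U_n=\max\{x:\Pr{}^*(T_n^*\ge x)\ge\alpha\}.$$
Its tail errors are $e_n^L=\Pr(L_n>\theta)$ and $e_n^U=\Pr(U_n<\theta)$. It is *exact at level $\alpha$* if both tend to $\alpha$.

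Let $B$ be either of the events $\{T_n^*\le\theta\}$ and $\{T_n^*<\theta\}$, and let $p=\Pr^*(B)$. Then
$$e_n^L\le\Pr(p<\alpha),\qquad e_n^U\le\Pr(p>1-\alpha). \tag{2.1}$$
The first relation is an equality for the first event, and the second for the second.

For a bounded function $Y$ of the resample, define
$$d_i(Y)=E^*Y-E^*(Y\mid N_i=0)=-q^{-1}\mathrm{Cov}^*(Y,\xi_i),\qquad c_i(Y)=\mathrm{Cov}^*(Y,N_i).$$
These are the jackknife-after-bootstrap and infinitesimal jackknife influences of Efron [18, 19]. If $Y$ is symmetric in the draws, then $c_i(Y)=E^*(Y\mid R_1=i)-E^*Y$. We write $d_i,c_i$ when $Y=\mathbf 1_B$. Our conditions are required for both choices of $B$:

**(J.1)** $\max_i|d_i|=o_p(1)$.

**(J.2)** $\sum_i(d_i-c_i)^2=o_p(1)$.

Together they are equivalent to $\rho(\mathbf 1_B)=o_p(1)$, where $\|\cdot\|$ is the Euclidean norm and $\rho$ is the seminorm
$$\rho(Y)=\max_i|c_i(Y)|+\|d(Y)-c(Y)\|.$$
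Note that $p_{(i)}:=p-d_i$ does not depend on $X_i$.

A *score sequence* is a sequence $\psi=\psi_n$ with $P\psi=0$, $P\psi^2=1$ and $P(\psi^2\mathbf 1\{|\psi|>\varepsilon\sqrt n\})\to0$ for every $\varepsilon>0$. We put
$$W=n^{-1/2}\sum_i\psi(X_i),\qquad W^*=n^{-1/2}\sum_j\psi(X_j^*).$$
We use the following known results.

**(E.1)** (Lindeberg's theorem.) For a score sequence, $\max_i|\psi(X_i)|=o_p(\sqrt n)$ and $n^{-1}\sum\psi(X_i)^2\to1$ in probability. The law of $W$ tends to $N(0,1)$, and so does the conditional law of $W^*-W$, in probability. Both limits hold in the $L^1$ Wasserstein distance. For two score sequences whose correlation converges, $(W,W')$ and $(W^*,W'^*)$ have bivariate normal limits with that correlation.

**(E.2)** (Goldstein [20].) A sum of independent centred variables bounded by $M$, with total variance $s^2$, is within $L^1$ Wasserstein distance $M$ of $N(0,s^2)$.

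**(E.3)** (Efron–Stein; see [21].) If $Y$ is a function of independent variables and $Y_j$ does not depend on the $j$th, then $\mathrm{Var}\,Y\le\sum_jE(Y-Y_j)^2$.

**(E.4)** Let $y_i$ be constants with $\max|y_i|\to0$, $\sum(y_i-\bar y)^2\to v_1$ and $n\bar y^2\to v_2$. Then $\sum y_i(\xi_i-q)$ is asymptotically centred normal, with variance
$$e^{-1}(1-e^{-1})v_1+e^{-1}(1-2e^{-1})v_2 .$$
This combines Hájek's theorem [22] for simple random sampling, applied given $\sum\xi_i$, with Weiss's theorem [23] for $\sum\xi_i$. The same limit holds for $n$ draws from $n-1$ indices.

Let $\Phi$, $\phi$ be the standard normal c.d.f. and density. Put $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I''=-1/I$.

Two elementary facts will be used repeatedly. First, let $D$ be within Wasserstein distance $\eta$ of $N(0,s^2)$. Let $A$ be an event of probability $u\in(0,1)$, and put $t=-s\Phi^{-1}(u)$. Then
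$$0\le E\big[|D-t|;\,A\triangle\{D>t\}\big]=E(D-t)^+-E[\mathbf 1_A(D-t)]\le sI(u)-E[\mathbf 1_AD]+\eta . \tag{2.2}$$
Second, for a bivariate normal vector $(Z,Z')$ with nondegenerate marginals and finite $t,t'$,
$$\Pr(Z>t,\ Z'\le t')=0\quad\Longrightarrow\quad \mathrm{Corr}(Z,Z')=1. \tag{2.3}$$

## 3 Asymptotics of the Percentile Interval

We first bound the influences for a fixed sample.

**Lemma 1** Partition $\{1,\dots,n\}$, $n\ge2$, into blocks $A$. Let $S_A=\sum_{i\in A}N_i$, and let $S_A'$ be binomial $(n-1,|A|/n)$. For any real functions $u_A$,
$$\mathrm{Var}^*\sum_Au_A(S_A)\le\sum_A|A|\,E\big(u_A(S'_A+1)-u_A(S'_A)\big)^2. \tag{3.1}$$
Moreover,
$$\|c(Y)\|^2\le \mathrm{Var}^*Y,\qquad\|d(Y)\|^2\le8\,\mathrm{Var}^*Y,\qquad\rho(Y)\le5(E^*Y^2)^{1/2}. \tag{3.2}$$

**Proof** Apply (E.3), deleting one draw at a time, to get (3.1). For singleton blocks it gives
$$\mathrm{Var}^*\sum y_iN_i\le\|y\|^2,\qquad \mathrm{Var}^*\sum y_i\xi_i\le\|y\|^2/2 .$$
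Now (3.2) follows from the Cauchy–Schwarz inequality and $q\ge1/4$. ∎

**Lemma 2** Under (J.1),
$$\|d\|\le\lambda I(p)+o_p(1) \tag{3.3}$$
holds with $\lambda=\sqrt{e-1}$. Under (J.1) and (J.2), it holds with $\lambda=1$.

**Proof** All influences vanish if $p\in\{0,1\}$, so let $0<p<1$. Since $\sum c_i=0$, the variable $D=\sum_jc_{R_j}$ is conditionally a centred sum with variance $\|c\|^2$. Also $E^*[\mathbf 1_BD]=\|c\|^2$. By (E.2) and (2.2),
$$\|c\|^2\le\|c\|I(p)+\max|c_i|.$$
Hence $\|c\|\le I(p)+(\max|c_i|)^{1/2}$, which proves the second assertion.

For the first, it suffices to treat deterministic samples along which $\max|d_i|\to0$ and $\|d\|$ has a positive limit. Put $D=-\sum d_i(\xi_i-q)$. It is bounded in $L^2$, and $E^*[\mathbf 1_BD]=q\|d\|^2$. By (E.4), its subsequential limits are centred normal with variance at most $e^{-1}(1-e^{-1})\lim\|d\|^2$. So (2.2) gives
$$q\|d\|^2\le\sqrt{q(1-q)}\,\|d\|I(p)+o(1).$$
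Finally, $(1-q)/q\to e-1$. ∎

**Lemma 3** Let $|\cdot|_1\le|\cdot|_2\le K|\cdot|_1$ be two Hilbert norms. Let $V\neq0$ be an integrable random vector with $EV\ne0$. Then
$$E|V|_2-|EV|_2\le4K^3\big(E|V|_1-|EV|_1\big).$$

**Proof** In any Hilbert norm,
$$E|V|-|EV|=\frac12E\Big[|V|\,\Big|\frac V{|V|}-\frac{EV}{|EV|}\Big|^2\Big].$$
If $|x|_1=|y|_1=1$, then
$$\big|x/|x|_2-y/|y|_2\big|_2\le2|x-y|_2/|x|_2\le2K|x-y|_1 .$$
Take $x=V/|V|_1$ and $y=EV/|EV|_1$. ∎

The next lemma is the main step. It gives an isoperimetric inequality, and it shows that near equality forces a large linear projection. We write $\|\cdot\|_P$ for the norm of $L^2(P)$.

**Lemma 4** Assume (J.1) and (3.3). Let $\chi:[0,1]\to(0,1)$ be a fixed $C^1$ function, and put
$$h=\chi(p),\qquad\sigma_0(x)=\sqrt n\,\big(E[h\mid X_n=x]-Eh\big),$$
$$\Delta_n=EI(h)+\lambda E\big[|\chi'(p)|I(p)\big]-I(Eh).$$
Then $\liminf\Delta_n\ge0$ and $n^{-1/2}P|\sigma_0|^3\to0$. Moreover, for fixed $\tau>0$ and $0<\delta<1/4$,
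$$\sqrt\tau\,\{I(Eh)-EI(h)\}\le1+\sqrt{\tau+1}\,\big(\|\sigma_0\|_P+\sqrt\delta\big)+4(1+\tau/\delta)^{3/2}\Delta_n+o(1). \tag{3.4}$$

**Proof** Let $E_k$ denote expectation given $X_1,\dots,X_k$. Put $M_k=E_kh$ and $D_k=M_k-M_{k-1}$. For $k\le n-1$, define
$$\sigma_k(x)=\sqrt n\,\big(E[h\mid X_1,\dots,X_k,\,X_n=x]-M_k\big).$$
This is a martingale with values in $L^2(P)$. By the symmetry of $h$, we have $D_{k+1}=\sigma_k(X_{k+1})/\sqrt n$. Thus $E_kD_{k+1}^2=\|\sigma_k\|_P^2/n$.

The variable $h_i=\chi(p_{(i)})$ does not depend on $X_i$. By (J.1) and (3.2),
$$\sum_kE|D_k|^3\le8\sum_iE|h-h_i|^3\le C\,E\big[\|d\|^2\max|d_i|\big]\to0. \tag{3.5}$$
By symmetry, the same bound applies to $nE|D_1|^3=n^{-1/2}P|\sigma_0|^3$.

*One step.* On $\mathbb R\times L^2(P)$, put $|(x,\sigma)|_t=(x^2+t\|\sigma\|_P^2)^{1/2}$. Let $V_k=(I(M_k),\sigma_k)$ and $t_k=\tau+k/n$, where for now $\tau\ge0$.

The $M_k$ lie in a fixed compact subinterval of $(0,1)$. Taylor's formula gives
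$$E_kI(M_{k+1})=I(M_k)-\frac{\|\sigma_k\|_P^2}{2nI(M_k)}+O(E_k|D_{k+1}|^3).$$
We square this and use $(E_kD_{k+1}^2)^2\le E_k|D_{k+1}|^3$. The term $-\|\sigma_k\|_P^2/n$ cancels the increase from $t_k$ to $t_{k+1}$, so
$$|E_kV_{k+1}|_{t_{k+1}}^2=|V_k|_{t_k}^2+O(E_k|D_{k+1}|^3).$$
Both norms are bounded away from zero. Hence, for $k\le n-2$,
$$E|V_{k+1}|_{t_{k+1}}-E|V_k|_{t_k}=\gamma_k(\tau)+O(E|D_{k+1}|^3), \tag{3.6}$$
where, by Jensen's inequality,
$$\gamma_k(\tau):=E|V_{k+1}|_{t_{k+1}}-E|E_kV_{k+1}|_{t_{k+1}}\ge0 .$$
Sum (3.6) with $\tau=0$. Since $M_{n-1}-h=o_p(1)$, we obtain
$$I(Eh)+\sum_k\gamma_k(0)\le EI(h)+E\|\sigma_{n-1}\|_P+o(1). \tag{3.7}$$

*The last term.* Fix $\eta>0$ and let $\omega=\lambda|\chi'|I+\eta$. We have $\|\sigma_{n-1}\|_P^2\le nE_{n-1}(h-h_n)^2$, and $p_{(n)}$ is a function of $X_1,\dots,X_{n-1}$. The inequality $2x\le\omega+x^2/\omega$ and symmetry give
$$2E\|\sigma_{n-1}\|_P\le E\omega(p_{(n)})+E\sum_i\frac{(h-h_i)^2}{\omega(p_{(i)})}
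=E\omega(p)+E\frac{\chi'(p)^2\|d\|^2}{\omega(p)}+o(1).$$
The equality uses (J.1), uniform continuity and $\|d\|^2\le2$. By (3.3), the right side is at most $2E\omega(p)+o(1)$. As $\eta$ is arbitrary, (3.7) yields
$$0\le\sum_k\gamma_k(0)\le\Delta_n+o(1). \tag{3.8}$$

*Stability.* Let $k_0=\lceil\delta n\rceil$. For $k\ge k_0$, Lemma 3 applied conditionally gives $\gamma_k(\tau)\le4(1+\tau/\delta)^{3/2}\gamma_k(0)$. Summing (3.6) from $k_0$ and using (3.8) and $I\le1$, we get
$$\sqrt\tau\,E\|\sigma_{n-1}\|_P\le1+\sqrt{\tau+1}\,E\|\sigma_{k_0}\|_P+4(1+\tau/\delta)^{3/2}\Delta_n+o(1).$$
By (3.7), $E\|\sigma_{n-1}\|_P\ge I(Eh)-EI(h)-o(1)$.

Finally, let $v_r$ be the variance of the order $r$ part of the Hoeffding decomposition of $h$, so that $\sum v_r\le1/4$. Since $rt^{r-1}\le 2t$ for $r\ge2$ and $t\le1/2$, for large $n$ we have
$$E\|\sigma_{k_0}-\sigma_0\|_P^2=\sum_{r\ge2}rv_r\frac{\binom{k_0}{r-1}}{\binom{n-1}{r-1}}\le\sum_{r\ge2}rv_r\Big(\frac{k_0}{n-1}\Big)^{r-1}\le\delta .$$
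This proves (3.4). ∎

Fix a smooth c.d.f. $\Lambda$ of a law on $[-1,1]$. We apply Lemma 4 to the smoothed steps
$$\chi_{w,\varepsilon}(x)=\varepsilon+(1-2\varepsilon)\Lambda\big((x-w)/\varepsilon\big).$$

**Theorem 1** Suppose that $e_n^L\to\beta_1>0$ and $e_n^U\to\beta_2>0$. Under (J.1) and (J.2),
$$\Phi^{-1}(\beta_1)+\Phi^{-1}(\beta_2)\le2\Phi^{-1}(\alpha). \tag{3.9}$$
Under (J.1) alone, the same holds with the right side divided by $\sqrt{e-1}$. Both bounds are attained.

**Proof** Take $\lambda$ from Lemma 2, and let $G$ be the c.d.f. of a subsequential limit law of $p$. By (2.1),
$$G(\alpha)\ge\beta_1,\qquad G((1-\alpha)-)\le1-\beta_2. \tag{3.10}$$
Lemma 4 gives
$$I\Big(\int\chi\,dG\Big)\le\int I(\chi)\,dG+\lambda\int|\chi'|I\,dG .$$
Let $w\in(\alpha,1-\alpha)$ be a point where $G$ is differentiable. Taking $\chi=\chi_{w,\varepsilon}$ and letting $\varepsilon\to0$, we find $I(G(w))\le\lambda I(w)G'(w)$. The increment of a nondecreasing function is at least the integral of its derivative. Therefore
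$$\Phi^{-1}(G(w))-\lambda^{-1}\Phi^{-1}(w)\ \text{ is nondecreasing on }[\alpha,1-\alpha). \tag{3.11}$$
Both bounds follow from (3.10) and (3.11).

For sharpness, let $P$ be uniform with mean $\theta=0$ and variance $1$, and let $\psi(x)=x$. The sample mean attains (3.9), and it satisfies both conditions by Theorem 2 below.

Now let $T_n$ be the mean of the *distinct* values among its arguments. Then $T_n^*$ has the sign of $\sum(1-\xi_i)X_i$. By (E.4), $p$ and all the $p_{(i)}$ equal $\Phi(-\sqrt{e-1}\,W)+o_p(1)$, uniformly in $i$. So (J.1) holds, and both errors tend to $\Phi(\Phi^{-1}(\alpha)/\sqrt{e-1})$. ∎

For $\alpha=0.025$, the last value is about $0.067$. This example also shows that (J.2) cannot be omitted from statement (a) below.

**Theorem 2** The following are equivalent.

(a) (J.1) and (J.2) hold, and $\liminf\min(e_n^L,e_n^U)\ge\alpha$ for one $\alpha\in(0,1/2)$.

(b) (J.1) and (J.2) hold, and the percentile interval is exact at every level.

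(c) There is a score sequence such that $\Pr\{\operatorname{sign}(T_n^*-\theta)=\operatorname{sign}W^*\}\to1$.

**Proof** Clearly (b) implies (a). We prove that (a) implies (c) in four steps, for either choice of $B$.

*Step 1: the law of $p$.* Every subsequential limit $G$ satisfies (3.10) with $\beta_1=\beta_2=\alpha$, and (3.11) with $\lambda=1$. The function in (3.11) is then nonnegative at the left end and nonpositive at the right end, so it vanishes. Hence
$$\Pr(p\le w)\to w\qquad(\alpha<w<1-\alpha). \tag{3.12}$$

*Step 2: the level sets of $p$.* Fix such a $w$, and apply Lemma 4 to $\chi_{w,\varepsilon}$. Let $n\to\infty$ and then $\varepsilon\to0$. By (3.12),
$$I(Eh)\to I(w),\qquad EI(h)\to0,\qquad\Delta_n\to0,\qquad E(h-\mathbf 1\{p>w\})^2\to0.$$
Insert these limits in (3.4), and then let $\tau\to\infty$ and $\delta\to0$. This gives
$$\liminf_{\varepsilon\to0}\,\liminf_n\|\sigma_0\|_P\ge I(w).$$

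Now let $\varepsilon=\varepsilon_n\to0$ slowly enough. By the third moment bound in Lemma 4, $\psi^w=\sigma_0/\|\sigma_0\|_P$ is a score sequence. Its normalized sum $W^w$ satisfies $E[hW^w]=\|\sigma_0\|_P$, so
$$E[\mathbf 1\{p>w\}W^w]\ge I(w)-o(1).$$
By (2.2) and (E.1), it follows that $\mathbf 1\{p>w\}=\mathbf 1\{\Phi(W^w)>w\}+o_p(1)$.

The events $\{p>w\}$ are nested. By (2.3), therefore, $W^w-W^{1/2}=o_p(1)$. Put $\psi=\psi^{1/2}$ and $W=W^{1/2}$. Integration over $w$ shows that $p$ and $\Phi(W)$, both truncated to $[\alpha,1-\alpha]$, differ by $o_p(1)$.

*Step 3: the event $B$ when $W$ is small.* Take a smooth nondecreasing $\chi$ whose derivative is supported in $(\alpha,1-\alpha)$ and equals $1$ near $1/2$. Let $Z$ be standard normal. By Step 2 and Gaussian integration by parts,
$$\lim E[\chi(p)W]=E[\chi(\Phi(Z))Z]=E[\chi'(\Phi(Z))\phi(Z)]=\lim E[\chi'(p)I(p)].$$

On the other hand, (J.1), (J.2) and (3.2) give
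$$E\sum_i\big(\chi(p)-\chi(p_{(i)})-\chi'(p)c_i\big)^2\to0.$$
Put $D=W^*-W$, so that $E^*[\mathbf 1_BD]=n^{-1/2}\sum c_i\psi(X_i)$. Since $p_{(i)}$ is independent of $X_i$, the Cauchy–Schwarz inequality yields
$$E[\chi(p)W]=n^{-1/2}\sum_iE\big[(\chi(p)-\chi(p_{(i)}))\psi(X_i)\big]=E\big[\chi'(p)E^*[\mathbf 1_BD]\big]+o(1).$$
Thus $E[\chi'(p)(I(p)-E^*[\mathbf 1_BD])]\to0$.

Apply (2.2) conditionally, with $t=-\Phi^{-1}(p)$. The Wasserstein error is $o_p(1)$ and bounded in $L^2$, so
$$E\big[\chi'(p)|D-t|;\ B\triangle\{D>t\}\big]\to0 .$$
Fix a small $z>0$. On $\{|W|\le z\}$ we have $\chi'(p)=1+o_p(1)$ and $D-t=W^*+o_p(1)$. Since $W^*$ has a continuous limit law, the event $H=B\triangle\{W^*>0\}$ satisfies
$$\Pr(H,\ |W|\le z)\to0. \tag{3.13}$$

*Step 4: removing the restriction.* Let $\mathcal G$ be generated by the draws and the observations that were drawn. Then $H\in\mathcal G$. Write $W=W_1+W_2$, where $W_1$ sums over the drawn observations and $W_2$ over the others.

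The variable $W_1$ is $\mathcal G$-measurable, and $EW_1^2\le1$. Given $\mathcal G$, the undrawn observations are independent with law $P$, and their number is $n/e+o_p(n)$. So the conditional law of $W_2$ tends to $N(0,1/e)$. Hence $\Pr(|W|\le z\mid\mathcal G)$ is bounded away from zero in probability, and (3.13) gives $\Pr(H)\to0$.

In particular $\Pr(B)\to1/2$ for both choices of $B$, so $\Pr(T_n^*=\theta)\to0$. Replacing $\psi$ by $-\psi$ gives (c).

*(c) implies (b).* By (E.1), $p=\Phi(-W)+o_p(1)$ for both events. This gives exactness at every level.

By (3.2), it remains to prove $\rho(Y)=o_p(1)$ for $Y=\Lambda(-W^*/\varepsilon)$ with $\varepsilon$ fixed. Write $Y=u(W^*)$ and $y_i=\psi(X_i)/\sqrt n-W/n$. Then $\sum y_i=0$ and $W^*=W+\sum_jy_{R_j}$. Also $\sum y_i^2\to1$ and $\max|y_i|\to0$ in probability. On $\{\sum y_i^2\le2\}$, Taylor expansion in the first draw gives
$$c_i(Y)=y_iE^*u'(W^*)+O(y_i^2+1/n).$$
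To condition on $N_i=0$, replace each draw equal to $i$ by a fresh draw from the other indices. Given the original draws, the change in $W^*$ has mean $-N_iy_in/(n-1)$. Its second moment is $O(y_i^2+1/n)$. Therefore
$$d_i(Y)=y_iE^*[N_iu'(W^*)]+O(y_i^2+1/n).$$
Here $E^*[N_iu'(W^*)]=E^*[u'(W^*)\mid R_1=i]=E^*u'(W^*)+O(|y_i|+n^{-1/2})$. So $d_i(Y)-c_i(Y)=O(y_i^2+1/n)$, and $\rho(Y)=o_p(1)$. ∎

Theorem 2 describes one level set of the statistic. Varying the distribution gives the others. Fix $P$ and a real functional $\theta(\cdot)$. Call $Q_n$ a *local sequence* if
$$dQ_n=(1+k_n/\sqrt n)\,dP,\qquad Pk_n=0,\qquad Pk_n^2=O(1),\qquad\sup|k_n|=o(\sqrt n).$$
The product laws $Q_n^n$ and $P^n$ are then mutually contiguous.

**Theorem 3** Assume that (J.1) and (J.2) hold along every local sequence, with target $\theta(Q_n)$. Fix $\alpha\in(0,1/2)$. The percentile interval is exact at level $\alpha$ along every local sequence if and only if there are nondecreasing functions $g_n$ and a score sequence $\psi$ for $P$ such that
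$$g_n(T_n^*)=W^*+o_p(1)\ \text{ under }P,\qquad g_n(\theta(Q_n))=\sqrt n\,Q_n\psi+o(1) \tag{3.14}$$
for every local sequence.

**Proof** Assume (3.14). By contiguity, statement (c) of Theorem 2 holds under $Q_n$, with $\psi$ standardized under $Q_n$. This gives exactness.

Conversely, Theorem 2 gives a score sequence $\psi$ for $P$, and a score sequence $\psi'$ for any given local sequence $Q_n$. By contiguity, under $P$,
$$\mathbf 1\{T_n^*\le\theta(P)\}=\mathbf 1\{W^*\le0\}+o_p(1),\qquad\mathbf 1\{T_n^*\le\theta(Q_n)\}=\mathbf 1\{W'^*\le0\}+o_p(1).$$
Since $dQ_n/dP\to1$ uniformly, $\psi'$ satisfies Lindeberg's condition under $P$, and $P\psi'^2\to1$. Also $\sqrt nP\psi'=-P(\psi'k_n)$ is bounded.

The two events on the left are nested. By (E.1) and (2.3), applied along subsequences, $\|\psi'-\psi\|_P\to0$. With $\mu_n=P(\psi k_n)=\sqrt nQ_n\psi$, it follows that
$$\mathbf 1\{T_n^*\le\theta(Q_n)\}=\mathbf 1\{W^*\le\mu_n\}+o_p(1). \tag{3.15}$$

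Let $g_n(x)$ be $\sqrt2\,\Phi^{-1}(\Pr(T_n^*\le x))$, computed under $P$ and truncated to $[-n,n]$. Since $W^*\to N(0,2)$, relation (3.15) gives the second part of (3.14).

Choose $\varepsilon_n\to0$ with $P(\psi^2\mathbf 1\{|\psi|>\varepsilon_n\sqrt n\})\to0$. For $t\in\mathbb R$, let $k_n$ be $t\psi\mathbf 1\{|\psi|\le\varepsilon_n\sqrt n\}$, centred. Then $\mu_n\to t$ and $g_n(\theta(Q_n))\to t$. By (3.15), outside an event of vanishing probability,
$$W^*\le t\ \Rightarrow\ g_n(T_n^*)\le t+o(1),\qquad W^*>t\ \Rightarrow\ g_n(T_n^*)\ge t-o(1).$$
Letting $t$ run through finite grids gives the first part of (3.14). ∎

Let $\hat\theta_n$ be a median of the bootstrap distribution. Then (3.14) gives $g_n(\hat\theta_n)=W+o_p(1)$. So under $Q_n$, both $g_n(\hat\theta_n)-g_n(\theta(Q_n))$ and, conditionally, $g_n(T_n^*)-g_n(\hat\theta_n)$ are asymptotically $N(0,1)$. This is Efron's transformation model. The bootstrap median appears in place of $T_n$ because the percentile interval does not use $T_n$.

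## 4 Bootstrap of Randomly Trimmed Means

We now verify (J.1) and (J.2) for trimmed statistics. It is enough to control the effect of exchanging observations with their neighbours.

Given a block $A$ of indices, *redraw* it by replacing each draw in $A$ by an independent uniform element of $A$. Let $Y^A$ be the resulting value of $Y$, and put $\iota_A=E^*|Y-Y^A|$.

**Lemma 5** Let $0\le Y\le1$. Partition the indices into blocks with sizes between $\ell\ge2$ and $2\ell$. Then, with an absolute constant $C$,
$$\rho(Y)^2\le C/\ell+C\ell\sum_A\iota_A^{3/2}.$$

**Proof** We have $c_i(Y)-d_i(Y)=\mathrm{Cov}^*(Y,\zeta_i)$, where $\zeta_i=N_i+\xi_i/q$. Let $i\in A$. Condition on which draws fall in $A$ and on the values of the other draws. Then $Y^A$ has the law of $Y$ and is independent of $N_i$, which is binomial $(S_A,1/|A|)$. Hence
$$\mathrm{Cov}^*(Y,\zeta_i)=\mathrm{Cov}^*(Y,u_A(S_A))+E^*[(Y-Y^A)\zeta_i],\qquad u_A(s)=\frac s{|A|}+\frac{(1-1/|A|)^s}q .$$
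By Hölder's inequality, the last expectation is at most $C\iota_A^{3/4}$ in absolute value.

The increment of $u_A$ at $S_A'$ is $(1-\eta)/|A|$, where $\eta=(1-1/|A|)^{S'_A}/q$. We have $E\eta=n/(n-1)\ge1$ and
$$E\eta^2=q^{-2}\Big(1-\frac2n+\frac1{n|A|}\Big)^{n-1}\le1+C/\ell .$$
So the increment has mean square at most $C\ell^{-3}$. By (3.1), $\mathrm{Var}^*\sum y_Au_A(S_A)\le C\ell^{-2}\sum y_A^2$ for all real $y_A$. It follows that
$$\sum_A|A|\,\mathrm{Cov}^*(Y,u_A(S_A))^2\le C/\ell .$$
This bounds $\|d(Y)-c(Y)\|^2$. The same decomposition for $N_i$ gives $|c_i(Y)|\le\ell^{-1/2}+C\iota_A^{3/4}$. ∎

Let the observations be real, with c.d.f. $F$. The randomly trimmed mean is
$$T_n=\frac{\sum_iX_i\mathbf 1\{a_n\le X_i\le b_n\}}{\sum_i\mathbf 1\{a_n\le X_i\le b_n\}},\qquad 0/0:=0. \tag{4.1}$$

**Theorem 4** Conditions (J.1) and (J.2) hold for every sequence of targets in each of the following cases.

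(i) $T_n$ is a coordinatewise nondecreasing Borel function of $X_{(j_n+1)},\dots,X_{(n-j_n)}$, where $j_n\to\infty$. Here $F$ is arbitrary and may depend on $n$.

(ii) $F$ is fixed and continuous, and $T_n$ is (4.1). The levels are Borel functions of a fixed number of order statistics whose ranks, divided by $n$, have limits in $(0,1)$. For some $K<\infty$ and some interval $J$ with $P(J)>0$,
$$\Pr\big(J\subset[a_n^*,b_n^*]\subset[-K,K]\big)\to1. \tag{4.2}$$

(iii) $F$ is fixed and continuous, and $T_n$ is (4.1) with Hampel's levels $m_n\pm\kappa s_n$, $\kappa>0$. Here $m_n=X_{(\lceil n/2\rceil)}$, and $s_n$ is the $\lceil n/2\rceil$th smallest $|X_i-m_n|$. With $m,s$ the population median and MAD, $F$ has a positive continuous density near $m$ and $m\pm s$.

In cases (ii) and (iii), the conditions also hold along every local sequence.

Case (ii) includes the box-plot rule for every continuous $F$. In case (iii), nothing further is assumed at the fences $m\pm\kappa s$.

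**Proof** Number the observations in increasing order, and use blocks of consecutive indices.

*Case (i).* The sequence $c_i=\Pr^*(B\mid R_1=i)-p$ is nonincreasing. Put $r=\lfloor j_n/2\rfloor$. Since $\|c\|^2\le1/4$, we have $c_r\le1/(2\sqrt r)$.

Changing $R_1$ from $1$ to $r$ leaves $T_n^*$ unchanged unless at least $j_n$ other draws are at most $r$. By Chebyshev's inequality, this has probability at most $1/r$. Arguing in the same way at the upper end, we get $c_1-c_n\le3/\sqrt r$.

Redraw $A$ one draw at a time. By monotonicity, each of the $n$ steps changes $\mathbf 1_B$ with probability at most $(|A|/n)(c_{\min A}-c_{\max A})$. Hence $\sum_A\iota_A\le6\ell/\sqrt r$. Apply Lemma 5, letting $n\to\infty$ and then $\ell\to\infty$.

*Cases (ii) and (iii).* Call *landmarks* the resampled order statistics that determine the levels in (ii), and the points $m_n^*$, $m_n^*\pm s_n^*$ in (iii). Moving resampled values within an interval that contains no landmark changes no landmark.

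Let $\pi_A$ be the conditional probability that the interval spanned by block $A$ contains a landmark. These intervals are disjoint, so $\sum_A\pi_A$ is bounded. We claim that, for fixed $\ell$,
$$\max_A\pi_A=o_p(1). \tag{4.3}$$
In (ii), the index of a landmark has the law of $\lceil nU\rceil$, where $U$ is a central uniform order statistic. Its density is $O(\sqrt n)$, so $\pi_A=O(\ell/\sqrt n)$.

In (iii), the median and MAD are Hadamard differentiable at $F$, and the bootstrap delta method applies [24, Chapters 21 and 23]. Each landmark is therefore conditionally asymptotically normal on the scale $n^{-1/2}$. Its limiting variance is positive, since the influence function of the MAD jumps at $m\pm s$ and that of the median only at $m$. The blocks near these three points have lengths $O_p(\log n/n)$, uniformly. This proves (4.3). Consistency of the landmarks also gives (4.2) in this case.

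By (4.2), we may truncate the levels to $[-K,K]$ and the target to $[-K-1,K+1]$. Outside an event of vanishing probability, $T_n^*-\theta$ has the sign of
$$\Sigma=\sum_j(X_j^*-\theta)\mathbf 1\{a_n^*\le X_j^*\le b_n^*\}.$$
Since $F$ is continuous, there is a closed interval $J'\subset J$ of positive probability that contains no landmark with probability tending to one. Condition on the sample, on which resampled values lie in $J'$, and on the other resampled values. With probability tending to one, this fixes the levels. Then $\Sigma$ is a constant plus a sum of $nP(J')+o_p(n)$ bounded independent variables. Their common variance tends to $\mathrm{Var}(X\mid X\in J')>0$. By the Berry–Esseen theorem,
$$\limsup_n\Pr(|\Sigma|\le\varepsilon\sqrt n)\le C\varepsilon .$$

By (3.2), it now suffices to prove $\rho(Y)=o_p(1)$ for $Y=\Lambda(-\Sigma/(\varepsilon\sqrt n))$. Suppose block $A$ spans no landmark. Then redrawing it changes $\Sigma$ by at most $S_A$ times the oscillation of $(x-\theta)\mathbf 1\{a_n^*\le x\le b_n^*\}$ on the block. This function has total variation at most $C_K$. Thus $\iota_A\le\pi_A+\eta_A$, where $\eta_A\ge0$ and
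$$\sum_A\eta_A\le\frac{C\,E^*\max_AS_A}{\varepsilon\sqrt n}=O\Big(\frac{\log n}{\sqrt n}\Big).$$
With (4.3), this gives $\sum_A\iota_A^{3/2}=o_p(1)$ for each fixed $\ell$. Lemma 5 completes the proof under $P$. Contiguity extends the result to local sequences. ∎

For these statistics, (3.9) and Theorem 3 need no further hypothesis, and exactness at one level is equivalent to statement (c) of Theorem 2. Theorem 1 also gives valid intervals for a centre of symmetry.

**Corollary** Let $F$ be symmetric about $\theta$. Suppose that reflecting the sample about $\theta$ reflects $T_n$ about $\theta$. In each case of Theorem 4,
$$\liminf_n\Pr(L_n\le\theta\le U_n)\ge1-2\alpha .$$
In case (i), this holds uniformly over all such $F$.

**Proof** By symmetry, $e_n^L=e_n^U$. By (3.9), no subsequential limit of this common value exceeds $\alpha$. In case (i), $F$ may depend on $n$, which gives uniformity. ∎

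## 5 An Example

Let $X\ge0$, and discard the observations exceeding twice the sample median. Thus $a_n=0$ and $b_n=2X_{(\lceil n/2\rceil)}$. Suppose that $F$ is continuous, with a positive derivative at its median $m$. Put $b=2m$ and $\theta=E(X\mid X\le b)$. Assume that, as $x\downarrow0$,
$$F(b+x)-F(b)\sim\kappa_+x^\gamma,\qquad F(b)-F(b-x)\sim\kappa_-x^\gamma,$$
where $\gamma,\kappa_+,\kappa_->0$. Case (ii) of Theorem 4 applies. Define
$$V^*=n^{-1/2}\sum_j(X_j^*-\theta)\mathbf 1\{X_j^*\le b\},\qquad H^*=\frac{2}{F'(m)\sqrt n}\sum_j\Big(\frac12-\mathbf 1\{X_j^*\le m\}\Big).$$
This pair has a nondegenerate centred normal limit $(V,H)$. Asymptotic equicontinuity of the empirical process and its bootstrap gives $\sqrt n(b_n^*-b)=H^*+o_p(1)$ and
$$n^{-1/2}\Sigma=V^*+(b-\theta+o_p(1))\sqrt n\,\big(F(b_n^*)-F(b)\big)+o_p(1). \tag{5.1}$$

If $\gamma>1$, or if $\gamma=1$ and $\kappa_+=\kappa_-$, then (5.1) is asymptotically linear. The interval is exact at every level.

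If $\gamma<1$, the second term of (5.1) dominates. The estimator converges at the rate $n^{-\gamma/2}$ to a non-normal law, and the theorems of [1, 2] do not apply. Yet $T_n^*-\theta$ has the sign of $H^*$ with probability tending to one. The interval is again exact at every level.

If $\gamma=1$ and $\kappa_+\ne\kappa_-$, the limit of (5.1) is a centred normal variable plus $\frac12(b-\theta)(\kappa_+-\kappa_-)|H|$. It is negative with probability different from $1/2$. So statement (c) of Theorem 2 fails along every subsequence, and for every $\alpha\in(0,1/2)$,
$$\limsup_n\,\min(e_n^L,e_n^U)<\alpha .$$
Thus an infinite density at the trimming level leaves the percentile interval exact, while a finite jump of the density destroys exactness at every level.
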